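# Rational Learning Without the Index Theorem: A Short Proof of the Belief Asymmetry Under Selective Feedback

Claude

*Autonomous unpublished manuscript*

Le Mens and Denrell (2011) studied a Bayesian decision maker who chooses repeatedly between an action whose payoffs she always sees and an action whose payoffs she sees only when she takes it. Their main theorem says that, with discounting and under regularity conditions, mistakes in favor of the second action die out, whereas mistakes in favor of the first can last forever. The published proof rests on the Gittins index theorem and on two theorems of Brezzi and Lai (2000). We give a short proof that uses none of these results. It consists of two comparisons between plans and the intersection of two independent events. The printed hypotheses need three amendments, and we show that the theorem fails if any one is dropped. The condition that estimates can become low must apply to the selectively observed action. That condition must be strengthened when qualities are unbounded below. Finally, for mistakes to persist, the other action must not have the lowest possible quality. The standard Beta–Bernoulli and normal models remain covered.

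*Keywords:* learning, sampling, rational analysis, bandit problems, value of information

---

It has been known since Rothschild (1974) that optimal experimentation can end in a lasting mistake. A learner who meets early disappointment with a good alternative may be right to drop it, and she then never sees the evidence that would change her mind. Psychologists have used this mechanism to explain negative impressions and apparent risk aversion, at first with heuristic models of choice (Denrell, 2005; Denrell & March, 2001).

Le Mens and Denrell (2011) carried the explanation over to a fully rational learner. In their model, one action is observed in every period and the other only when it is chosen. They concluded that most learners come to prefer the first, even when the two are equally likely to be the better one.

Their proof, the only one we know of, begins by solving the decision problem. It argues from the theorem of Gittins and Jones (1974) that an index rule is optimal. It then imports bounds on the index from Brezzi and Lai (2000) and refers to an adaptation of those authors' incomplete learning theorem.

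In this article, we show that the decision problem need not be solved. It is enough to know that the learner never pays to avoid information, and that she never pays more for one observation than perfect information could be worth. Each fact follows from comparing her plan with a single rival plan. The remaining tools are Jensen's inequality, dominated convergence and, to deal with ties, the law of large numbers.

The theorem is false with its hypotheses exactly as printed, so we prove its four conclusions under the three amendments listed in the abstract. The index rule also turns out not to be optimal in general. We therefore prove the theorem both for optimal policies and for that rule.

We begin with binary payoffs, where the whole idea is visible. We then state the general result, discuss its hypotheses, and relate the argument to earlier work. The Appendix contains the proofs.

## A Simple Setting

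Two actions, $S$ and $I$, pay 0 or 1. Their success probabilities lie strictly between 0 and 1 and have independent uniform priors. The outcome of $I$ is always observed, and that of $S$ only when $S$ is selected. Payoffs are discounted by $\delta\in(0,1)$. Let $a$ and $b$ be the current estimates of $S$ and $I$.

If $a\ge b$, selecting $S$ is optimal: It pays at least as much now, and the extra observation can be ignored. So a learner who breaks ties toward $S$, and who eventually abandons it, believes it to be the worse action. A learner who never abandons it learns the truth about both actions. The only mistake that can last is one in favor of $I$.

Such a mistake does occur. Compared with selecting $I$ forever, a plan that starts with $S$ gains $a-b$ now. In each later period it gains at most $a$ in expectation, because $I$ never pays less than zero. Hence $S$ is rejected whenever $a<(1-\delta)b$.

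The estimates of $I$ are positive and have a positive limit, so with positive probability they all exceed some fixed $\lambda>0$. Independently, the first $m$ trials of $S$ may all be failures, which gives $a=1/(m+2)$. If $m$ is large and both events occur, $S$ is tried at most $m$ times, however good it really is.

## The General Result in Infinite Horizon

### Model

The actions $S$ and $I$ have qualities $u^S$ and $u^I$ in a set $\Gamma\subseteq\mathbb R$, with infimum $l\ge-\infty$. Given the qualities, all payoffs are independent, and those of action $i$ have a common distribution that is determined by $u^i$ and has mean $u^i$. The outcome of $I$ is observed in every period, and that of $S$ only when it is selected.

The decision maker has independent continuous priors and updates them by Bayes's rule. A policy is *optimal* if, after every history, it maximizes the posterior expected sum of payoffs discounted by $\delta\in(0,1)$. We write $c=\delta/(1-\delta)$.

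Let $\hat u^i_{(n)}$ and $\sigma^i_{(n)}$ be the posterior mean and standard deviation of the quality of $i$ after $n$ observations of that action. Throughout, a subscript $(n)$ counts observations, and a subscript $t$ refers to the start of period $t$. We write $P_u$ for probability at fixed qualities, and $P$ for probability when the qualities are drawn from the priors. The regularity conditions of Le Mens and Denrell are as follows.

**(a)** Every posterior has a finite second moment.

**(b)** $\hat u^i_{(n)}\to u^i$ and $\sigma^i_{(n)}\to0$, $P_u$-almost surely.

**(c)** $\hat u^i_{(n)}>l$ for all $n$, $P_u$-almost surely.

**(d)** For each $\lambda>l$, some $m$ has $P_u(\hat u^i_{(m)}<\lambda)>0$.

Statements about fixed qualities need these conditions only at those qualities. Statements about $P$ need them at almost all qualities.

### The Optimal Policy: Two Bounds

Let $E_t$ be the decision maker's expectation at the start of period $t$, and let $U^S$ and $U^I$ be the qualities regarded as her unknowns. Define the *ceiling* of $S$ by

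$$h_t=\hat u^S_t+c\,E_t(U^S-\hat u^S_t)^+ ,$$

where $x^+=\max(x,0)$. The ceiling depends only on the posterior for $S$, and $h_{(n)}$ denotes its value after $n$ observations. Lemma 2 in the Appendix shows that every optimal policy obeys two bounds:

$$I\text{ is selected}\ \Rightarrow\ \hat u^S_t\le\hat u^I_t,\qquad\qquad S\text{ is selected}\ \Rightarrow\ \hat u^I_t\le h_t. \tag{1}$$

They also hold for the *index rule* of Le Mens and Denrell, which compares the Gittins index of $S$ with $\hat u^I_t$ and selects an action with the larger value.

### Beliefs and Choices Under the Optimal Policy

For $S$ to be abandoned, it helps that its ceiling can become low:

**(d′)** For each $\lambda>l$, some $m$ has $P_u(h_{(m)}<\lambda)>0$.

When $l$ is finite, we show that this follows from (d).

**Theorem 1.** *Let $S$ satisfy (a) to (d), and let $I$ satisfy (a) to (c). If $l=-\infty$, assume also (d′). Under any optimal policy, and also under the index rule, the following hold.*

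*(i) For fixed qualities with $u^S<u^I$,*
$$\lim_{t\to\infty}P_u(\hat u^S_t>\hat u^I_t)=0.$$

*(ii) For fixed qualities with $u^S>u^I>l$,*
$$\lim_{t\to\infty}P_u(\hat u^S_t<\hat u^I_t)>0.$$

*(iii) If $P(u^S<u^I)$ and $P(u^S>u^I)$ are both positive, then for all large $t$,*
$$P(\hat u^S_t<\hat u^I_t\mid u^S>u^I)>P(\hat u^S_t>\hat u^I_t\mid u^S<u^I).$$

*(iv) If both of these probabilities equal $1/2$, then for all large $t$,*
$$P(\hat u^S_t<\hat u^I_t)>P(\hat u^S_t>\hat u^I_t).$$

The reasoning is that of the simple setting. The first bound in (1) shows that a lasting mistake can only favor $I$. The second shows that a poor start for $S$, together with a steady record for $I$, produces such a mistake.

### Scope of the Hypotheses

Theorem 1 departs from the printed statement in three places.

First, the printed statement attaches (d) to $I$ instead of $S$. This appears to be a slip, and Part (ii) is false with that assignment (Example 1 in the Appendix).

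Second, Part (ii) needs $u^I>l$. Le Mens and Denrell assume this in the lemma on which their proof relies, but omit it from the theorem. It cannot be dropped (Example 2).

Third, when $l=-\infty$, Part (ii) can fail even if both actions satisfy (a) to (d) (Example 3). A very low estimate may come with so much uncertainty that $S$ is still worth trying. Condition (d′) excludes this, and it is mild. In the normal model it follows from (d), because $h_{(m)}\le\hat u^S_{(m)}+c\,\sigma^S_{(0)}$.

More generally, (d′) holds whenever $S$ satisfies (b) throughout $\Gamma$ and its possible payoff distributions all have the same null sets. To see this, take a quality $u'<\lambda$. Under $u'$, Condition (b) gives $h_{(m)}\to u'$, so the event $h_{(m)}<\lambda$ has positive probability for some $m$. This event involves only $m$ payoffs, so it has positive probability under every quality.

For the remaining models with $l=-\infty$, Proposition 4 gives a condition that is necessary and sufficient for the conclusions of the theorem.

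## Theoretical Implications

### On the Role of Rationality

Apart from ties, optimality enters the proof only through (1). What the learner does when $\hat u^I_t$ lies between the estimate of $S$ and its ceiling is irrelevant. This is the region in which the decision problem is hard, and in which the index rule can choose wrongly (Example 4). The same proof therefore covers any learner who respects (1) and selects $S$ at equal estimates, including one who is entirely myopic.

### Relation to Other Analyses of Incomplete Learning

The closest mathematical precedent is Brezzi and Lai (2000). They bounded the Gittins index by the posterior mean plus a multiple of the posterior standard deviation, and deduced incomplete learning in the standard bandit problem. Our ceiling is a variant of their bound. Pairing bad luck on one action with a steady record on the other is the classical argument of that literature (see also Banks & Sundaram, 1992; Rothschild, 1974). Our contribution is to obtain the bounds directly for the optimal choice, in a problem to which the index theorem does not apply.

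The two comparisons draw on familiar principles: Free information cannot hurt (Blackwell, 1953; Good, 1967), and no observation is worth more than perfect information (Howard, 1966). Rosenberg, Solan, and Vieille (2009) already avoided indices by comparing an optimal plan with one that ignores new data. They showed that experimentation dies out almost surely under the prior, which does not by itself give a positive probability of error at fixed qualities.

Banihashem, Hajiaghayi, Shin, and Slivkins (2023) derived learning failures for agents whose valuations are only required to lie in confidence intervals. Lizzeri, Shmaya, and Yariv (2024) found that index rules fail in a different model that separates observation from choice. Denrell (2024) proved an underestimation result for Bayesian learners in a two-period model.

## Conclusion

Under the amended conditions, the belief asymmetry can be established without knowing the optimal policy. A learner who keeps selecting $S$ learns the truth, and a learner who stops believes $I$ to be better. Because the value of information is limited, some learners stop when $S$ is in fact the better action.

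## Appendix

## Belief Asymmetries From Two Comparisons

The first two sections prove Theorem 1 for an optimal policy that selects $S$ when the estimates are equal. The original proof also resolves ties toward $S$, tacitly. The third section extends the result to the index rule and to arbitrary tie-breaking. The last section concerns the hypotheses and is not used in the proof.

### Bounds on Optimal Experimentation

**Lemma 2.** *Assume (a) for both actions. Every optimal policy satisfies (1), and selecting $S$ is optimal when the two estimates are equal.*

**Proof.** Fix a history, and put $a=\hat u^S_t$, $b=\hat u^I_t$ and $\gamma=E_t(U^S-a)^+$.

Suppose the optimal plan selects $I$ now. A rival plan selects $S$, disregards its outcome, and then continues as the optimal plan would. This is feasible because the outcome of $I$ is seen either way. The rival gains $a-b$ now and has the same expected payoffs later. Hence $a\le b$, and if $a=b$ the rival is optimal too.

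Suppose the optimal plan selects $S$ now. Let $M_k=E_t\max(a,\hat u^I_{t+k})$, which does not depend on the plan. The expected payoff in period $t+k$ is at most

$$E_t\max(\hat u^S_{t+k},\hat u^I_{t+k})\ \le\ M_k+E_t(\hat u^S_{t+k}-a)^+\ \le\ M_k+\gamma .$$

The last step is Jensen's inequality, since $\hat u^S_{t+k}$ is a conditional expectation of $U^S$.

A rival plan selects $I$ now, and selects $S$ in period $t+k$ exactly when $a>\hat u^I_{t+k}$. Its choices depend only on outcomes of $I$, which are independent of $U^S$. Its expected payoff in period $t+k$ is therefore $M_k$. Optimality gives

$$b+\sum_{k\ge1}\delta^kM_k\ \le\ a+\sum_{k\ge1}\delta^k(M_k+\gamma).$$

The sums converge because $|M_k|\le|a|+E_t|U^I|$. Thus $b\le a+c\gamma=h_t$. ∎

### Proof of Theorem 1

Fix qualities $u^S\ne u^I$. As is standard, draw in advance two independent infinite lists of payoffs, and let the $n$th observation of an action be the $n$th entry of its list. Let $N\le\infty$ be the total number of selections of $S$.

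**Step 1: Long-run beliefs.** If $N=\infty$, both estimates converge to the true qualities by (b), so they are eventually in the correct order. If $N<\infty$, then $I$ is selected in all late periods, so $\hat u^S_t<\hat u^I_t$ in those periods by (1) and the tie convention. Therefore

$$\lim_{t\to\infty}P_u(\hat u^S_t<\hat u^I_t)=\begin{cases}1&\text{if }u^S<u^I,\\ P_u(N<\infty)&\text{if }u^S>u^I.\end{cases}\tag{2}$$

The first case proves (i).

**Step 2: Abandonment has positive probability.** We first check (d′) when $l$ is finite. With $a=\hat u^S_t$, we have $E_t(U^S-a)^+=E_t(a-U^S)^+\le a-l$. Hence $h_t-l\le(a-l)/(1-\delta)$, and (d) at the level $l+(1-\delta)(\lambda-l)$ gives (d′) at the level $\lambda$.

Now let $u^I>l$. By (b) and (c), the estimates of $I$ all exceed $l$ and converge to a limit above $l$. Their infimum thus exceeds $l$ almost surely. Choose $\lambda>l$, and then $m$ by (d′), so that each of the events

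$$\{\hat u^I_t>\lambda\text{ for all }t\}\qquad\text{and}\qquad\{h_{(m)}<\lambda\}$$

has positive probability. They concern different lists, so their intersection has positive probability. On the intersection, once $S$ has been selected $m$ times, we have $h_t<\lambda<\hat u^I_t$, and (1) forbids another selection. Hence $P_u(N\le m)>0$, and (2) proves (ii).

**Step 3: Averaging over the qualities.** The prior is continuous, so $P(u^I>l)=1$. By (2), Step 2 and dominated convergence, there is an $\alpha>0$ with

$$P(\hat u^S_t<\hat u^I_t\mid u^S<u^I)\to1,\qquad P(\hat u^S_t<\hat u^I_t\mid u^S>u^I)\to\alpha .$$

In (iii), the left side tends to $\alpha$ and the right side to 0. In (iv), the left side tends to $(1+\alpha)/2>1/2$, and the two sides sum to at most 1. ∎

The continuity of the priors was used only to obtain $P(u^I>l)=1$. The theorem therefore also holds when $u^I>l$ is known.

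### The Index Rule and Other Ways of Breaking Ties

The Gittins index of $S$ is

$$\nu_t=\sup_{\tau\ge1}\frac{E_t\sum_{0\le k<\tau}\delta^kU^S}{E_t\sum_{0\le k<\tau}\delta^k},$$

where $\tau$ ranges over stopping times for the future payoffs of $S$. Writing $U^S$ in place of each payoff changes nothing, because the decision to take a payoff precedes its observation. We use only this definition.

Put $a=\hat u^S_t$. Taking $\tau=1$ gives $\nu_t\ge a$. For every $\tau$, the denominator is at least 1, and

$$E_t\sum_{k<\tau}\delta^k(U^S-a)\le c\,E_t(U^S-a)^+$$

because the term $k=0$ has mean zero. Thus $\hat u^S_t\le\nu_t\le h_t$. The index rule therefore satisfies (1), and the proof above applies to it.

The tie convention was used once, in Step 1, to obtain $\hat u^S_t<\hat u^I_t$ in late periods when $N<\infty$. Since $\hat u^I_t\to u^I$, the next lemma gives this without the convention.

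**Lemma 3.** *Assume (a) and (b) for both actions, and fix $u^S\ne u^I$. Under any optimal policy or the index rule, almost surely on $\{N<\infty\}$, we have $\nu_{(N)}\le u^I$ and $\hat u^S_{(N)}<u^I$.*

**Proof.** Under the index rule, $\nu_{(N)}\le\hat u^I_t$ for all large $t$, which gives the first inequality.

For an optimal policy, let $W(x)$ be the optimal value when $S$ starts from its final posterior and $I$ is replaced by a sure payoff $x$. Changing $x$ changes each period's payoff by at most the same amount, so $|W(x)-W(y)|\le|x-y|/(1-\delta)$.

Consider a late period, in which $I$ is selected, and put $b=\hat u^I_t$. The decision maker could secure $W(b)$ by ignoring all further outcomes of $I$. Her actual plan does no better than selecting $I$ and then being told $U^I$. Hence

$$W(b)\le b+\delta E_tW(U^I)\le b+\delta W(b)+c\,\sigma^I_t .$$

Letting $t\to\infty$ gives $W(u^I)\le u^I/(1-\delta)$. So no plan of the form "select $S$ until $\tau$, then take $u^I$" beats taking $u^I$ forever. This says that $\nu_{(N)}\le u^I$.

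For the second inequality, put $a=\hat u^S_{(N)}$, so that $a\le\nu_{(N)}\le u^I$. If the final posterior is a point mass, further entries of the list would not move it. Then (b) gives $a=u^S\ne u^I$, so $a<u^I$.

Otherwise, let $A_n$ be the event that the next $n$ payoffs of $S$ average more than $a$. Let $\tau=n+1$ on $A_n$ and $\tau=n$ elsewhere. By the law of large numbers and dominated convergence,

$$\delta^{-n}E_t\sum_{k<\tau}\delta^k(U^S-a)=E_t\big[(U^S-a)\mathbf 1_{A_n}\big]\ \to\ E_t(U^S-a)^+>0 .$$

Hence $a<\nu_{(N)}\le u^I$. ∎

This completes the proof of Theorem 1 in all the stated cases.

### Limits of the Result

**Proposition 4.** *Let $l=-\infty$, and let both actions satisfy (a) and (b) throughout $\Gamma$. Under any optimal policy or the index rule, conclusions (i) to (iv) all hold if and only if, for every $u^S\in\Gamma$ and every real $\lambda$, some $m$ has $P_u(\nu_{(m)}<\lambda)>0$.*

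**Proof.** Equation (2) needs only (a) and (b). If (ii) holds, take $u^I<\min(\lambda,u^S)$. By (2), some $m$ has $P_u(N=m)>0$, and Lemma 3 gives $\nu_{(m)}<\lambda$ almost surely on that event.

For the converse, it suffices to show that $I$ is selected whenever $\nu_t<\lambda<\hat u^I_t-c\sigma^I_t$. Indeed, $\inf_t(\hat u^I_t-c\sigma^I_t)$ is almost surely finite, so Steps 2 and 3 then apply with $\nu$ in place of $h$. The claim is clear for the index rule.

For an optimal policy, consider any plan that selects $S$ after delays $0=T_0<T_1<\cdots$, with $T_j=\infty$ once the selections end. Its gain over selecting $I$ forever is

$$E_t\sum_j\delta^{T_j}(U^S-\lambda)+E_t\sum_j\delta^{T_j}(\lambda-U^I).$$

The second term is at most $\lambda-\hat u^I_t+c\sigma^I_t<0$.

For the first term, condition on the list of $I$ and on any randomization, which carry no information about $S$. Then $T_j$ depends only on the next $j$ payoffs of $S$, and $T_j-j$ is nondecreasing. For $s\in(0,1)$, the variable $\tau_s=\inf\{j:\delta^{T_j-j}\le s\}$ is thus a stopping time with $\tau_s\ge1$, and

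$$\sum_j\delta^{T_j}=\int_0^1\sum_{j<\tau_s}\delta^j\,ds .$$

Because $\nu_t<\lambda$, the first term is at most zero. The plan is therefore not optimal. ∎

**Example 1: Condition (d) must apply to $S$.** Take uniform priors on $\Gamma=(0,1)$. Let $I$ have Bernoulli payoffs, and let $S$ always pay exactly $u^S$. Then $I$ satisfies (a) to (d) and $S$ satisfies (a) to (c). By Lemma 2, it is optimal to start with $S$. Doing so reveals $u^S$, so the limit in (ii) is zero.

**Example 2: The restriction $u^I>l$ is needed.** Take Bernoulli payoffs and uniform priors on $\Gamma=[0,1)$, with $u^I=0<u^S$. The estimate of $I$ tends to zero, and every estimate of $S$ is positive. By (1), $N=\infty$, so the limit in (ii) is zero.

**Example 3: Conditions (a) to (d) do not suffice when $l=-\infty$.** Let $\delta=3/4$ and $\Gamma=\{u:|u|>1\}$, and use the following model for both actions. Under the prior, $|u|-1$ is exponential with mean 1. The sign of $u$ is independent of $|u|$ and is positive with probability $1/3$.

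To generate a payoff, draw $K$ so that $K-1$ is Poisson with mean $|u|-1$. Pay $2K\operatorname{sign}(u)$ with probability $1/2$, and each of $\pm(2K+1)$ with probability $1/4$. The mean payoff is $u$. Every payoff reveals $K$. An even payoff reveals the sign, and an odd payoff says nothing about it.

After $n$ observations, the posterior of $|u|-1$ is Gamma with shape $1+\sum_j(K_j-1)$ and rate $n+1$, independently of the sign. The sign is almost surely revealed eventually, so (a) to (c) hold. Let $r$ be the posterior mean of $|u|$. While the sign is unknown, the estimate is $-r/3$. A first payoff that is odd can make $r$ arbitrarily large, so (d) holds.

While the sign is unknown, consider trying $S$ once and continuing forever exactly when the payoff is even and positive. The expected discounted sum is $-r/3+3\cdot r/6>0$, so the index is positive. It is also positive once the sign is known to be positive. Thus, if $u^S>0>u^I$, the index always exceeds $u^I$. Lemma 3 gives $N=\infty$ almost surely, and the limit in (ii) is zero.

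**Example 4: The index rule need not be optimal.** Let $\delta=3/4$ and $\Gamma=(0,1)$, and let each action pay exactly its quality. Give $S$ a uniform prior. Its index solves $\nu-\tfrac12=\tfrac32(1-\nu)^2$, so $\nu=2/3$.

If $I$ is known to pay $x$ and $S$ is untried, it is best either never to try $S$ or to try it at once, since a delay yields a weighted average of these two values. Being told $U^S$ is therefore worth

$$J(x)=\min\left\{\frac{E(U^S-x)^+}{1-\delta},\ E(x-U^S)^+\right\}=\min\left\{2(1-x)^2,\ \frac{x^2}{2}\right\}.$$

This is below $2/9$ except at $x=2/3$.

Give $I$ the prior density $\theta x^{\theta-1}$, with mean $b=\theta/(\theta+1)$. The first period reveals $U^I$ whichever action is selected. The advantage of starting with $S$ is thus $\tfrac12-b+\tfrac34EJ(U^I)$. At $\theta=2$, this is strictly less than $-\tfrac16+\tfrac34\cdot\tfrac29=0$. By continuity, it remains negative for $\theta$ slightly below 2. There $b<\nu$, so the index rule selects $S$ although $I$ is strictly better. This contradicts Lemma 2 of Le Mens and Denrell (2011), which the present proof does not use.
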